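\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\renewcommand{\labelenumi}{\rm (\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\uh}{\underline{h}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{Prox}
\allowdisplaybreaks

\begin{document}

\title{\bfseries An averaged {\L}ojasiewicz inequality and the convergence of DC splitting for arbitrary decompositions}
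\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the full sequential convergence of splitting algorithms for problems with a difference-of-convex (DC) structure. Available results either ask one DC component to have a Lipschitz gradient, or impose the Kurdyka--{\L}ojasiewicz property on a merit function built from the decomposition. We show that neither is needed when the objective is tame, for instance semialgebraic or real analytic. With an arbitrary finite convex function as the subtracted term, the iterates of the doubly relaxed forward-Douglas--Rachford splitting have finite length. They converge at a polynomial rate whose exponent is determined by the objective and the limit value. The subgradients must satisfy a consistency condition, which can always be met and is automatic unless both nonsmooth terms have a kink at the same iterate. For a locally Lipschitz objective, the limit is Clarke stationary. Without consistency, convergence can fail even for the objective $\frac12\|x\|^2$. We also obtain convergence of the DC algorithm, and of mirror descent with an arbitrary finite strongly convex kernel. The proofs rest on a new averaged {\L}ojasiewicz inequality, which holds uniformly over all convex functions.
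\end{abstract}

{\small\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 49J52, 65K05, 03C64.}

\section{Introduction}

This paper is concerned with the problem
\begin{align}\label{eq:prob}
\min_{x\in \R^d} F(x) := f(x)+g(x)+\bar h(x)-\uh(x),
\end{align}
where $f$ and $\bar h$ have Lipschitz gradients, $g$ is proper and lower semicontinuous, and $\uh\colon\R^d\to\R$ is convex. The objective does not determine the four terms, since any finite convex function can be added to both $g$ and $\uh$. The iterates of a splitting algorithm do depend on this choice. We ask whether their convergence can nevertheless be deduced from the geometry of $F$ alone.

The known results on convergence of the whole sequence are of two kinds. In the first, the Kurdyka--{\L}ojasiewicz (KL) property is required of the objective, possibly with a quadratic term added, and one DC component must have a locally Lipschitz gradient \cite{AN17,LHP18,WCP18}. This smoothness supplies the relative error condition of Attouch, Bolte and Svaiter \cite{ABS13}, which bounds a subgradient of $F$ by a multiple of the step length.

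Results of the second kind drop the smoothness and require the KL property of a merit function that contains the conjugate of $\uh$ \cite{BB19,LPT19}. Dao, Pham and Tung \cite{DPT24} take this route for their \emph{doubly relaxed forward-Douglas--Rachford splitting} (DRFDR), which includes the Douglas--Rachford, Davis--Yin and proximal DC algorithms. The hypothesis is then a property of the decomposition. It is normally checked by showing that all the terms are definable in one o-minimal structure. The same alternative appears for Bregman methods, where the kernel has a locally Lipschitz gradient \cite{BSTV18} or enters the KL assumption \cite{BBES21}.

Later work has enlarged the stepsizes for \eqref{eq:prob} \cite{ALT24} and has modified the DC algorithm to reach directional stationary points \cite{FY26,LHP26}. The full convergence theorem in \cite{LHP26} treats a finite maximum of functions with locally Lipschitz gradients, under a {\L}ojasiewicz inequality for each piece.

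In this work, we remove both kinds of assumptions. Let $F$ be tame in the sense of Section~\ref{sec:prelim}, which covers semialgebraic functions, real analytic functions and their sums. Theorem~\ref{t:main} shows that, for every decomposition \eqref{eq:prob} of a coercive $F$, the DRFDR iterates have finite length and satisfy
\begin{align*}
|F(y_n)-F(\bar y)|=O\big(n^{-1/(1-\varepsilon)}\big),\qquad \|y_n-\bar y\|=O\big(n^{-\varepsilon/(2-2\varepsilon)}\big),
\end{align*}
where $\varepsilon\in(0,1)$ depends only on $F$ and $F(\bar y)$. The subgradients of $\uh$ have to be \emph{consistent}. This restricts the choice only at iterates where both $g$ and $\uh$ have a kink, and a consistent choice always exists. For locally Lipschitz $F$ the limit is Clarke stationary, a property that, unlike DC criticality, does not depend on the decomposition. Theorem~\ref{t:example} shows that consistency cannot be omitted.

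For a general convex $\uh$, a subgradient of $F$ at $y_n$ can be arbitrarily large compared with the step length, so the usual KL argument is unavailable. What survives is that, up to small errors, these subgradients are increments of a bounded sequence of subgradients of $\uh$. They therefore cancel on average. Our main tool, Theorem~\ref{t:avg}, says that such cancellation near a level of $F$ forces the sequence to travel a long distance. The descent property of the algorithm rules this out.

The following two methods are covered by the same analysis.

\begin{example}[DC algorithm]\label{ex:dca}
Let $F=g-H$, where $g$ is proper, lower semicontinuous and convex, $H$ is finite and convex, and one of them is strongly convex. The DC algorithm takes $p_n\in\partial H(y_n)$ and finds $y_{n+1}$ with $p_n\in\partial g(y_{n+1})$. For subanalytic $F$, convergence was proved in \cite{LHP18} when $g$ or $H$ has a locally Lipschitz gradient. We will see that differentiability is enough.
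\end{example}

\begin{example}[Mirror descent]\label{ex:md}
Let $\nabla F$ be $\kappa$-Lipschitz, and let $H\colon\R^d\to\R$ be $\mu$-strongly convex with $\mu>\kappa/2$. Mirror descent, also called the linearized Bregman iteration, starts from $p_0\in\partial H(y_0)$ and is defined by $p_n=p_{n-1}-\nabla F(y_{n-1})\in\partial H(y_n)$. We will see that its bounded sequences converge for tame $F$, with no further condition on $H$.
\end{example}

Section~\ref{sec:prelim} gathers the background. We prove the averaged inequality in Section~\ref{sec:avg} and apply it in Section~\ref{sec:algo}. Section~\ref{sec:example} contains the counterexample, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\partial F$ for the limiting subdifferential \cite{RW98} and set $\bar\partial F(x):=\conv\partial F(x)$. When $F$ is Lipschitz around $x$, this is the Clarke subdifferential.

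Fix an o-minimal structure on the real field that is \emph{polynomially bounded}: every definable function of one variable $M$ is $O(M^N)$ for some $N$ as $M\to+\infty$. The semialgebraic sets and the globally subanalytic sets are examples. A proper lower semicontinuous function is called \emph{tame} if its restriction to every closed ball is definable. We freely use the monotonicity theorem, smooth cell decomposition, definable choice, and the inequality $\dim(\overline X\setminus X)<\dim X$ for nonempty definable $X$; see \cite{vdD98,DM96}.

An \emph{arc} is a definable map $w$ on an interval $(0,t_1)$. Statements about arcs refer to $t\downarrow0$, and we use the scaled derivative
\begin{align*}
\dot w(t):=t\,w'(t).
\end{align*}
Let $F$ be definable and lower semicontinuous. By the projection formula of \cite{BDLS07}, its domain splits into finitely many definable $C^1$ manifolds on which $F$ is $C^1$, in such a way that every $\xi\in\partial F(x)$ projects onto the tangent space at $x$ as the gradient of the restriction of $F$. An arc $w$ in the domain stays in one of these manifolds for small $t$. Hence, for small $t$,
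\begin{align}\label{eq:chain}
\ip{\xi}{\dot w(t)}=t\,(F\circ w)'(t)\quad\text{for all }\xi\in\bar\partial F(w(t)).
\end{align}

\begin{lemma}\label{l:arc}
The following hold:
\begin{enumerate}
\item If $w$ is a bounded arc, then $\dot w\to0$ and $\dot w=\beta w+o(\|w\|)$ for some $\beta\ge0$. Unless $w$ vanishes for small $t$, we have $\beta=\lim\log\|w\|/\log t$.
\item A real arc that tends to $+\infty$ is at least $t^{-\beta}$ for some $\beta>0$.
\item Suppose that a definable property of $(M,t)$ holds, for each large $M$, for all small $t>0$. Then there is $N$ such that it holds whenever $M\ge N$ and $0<t\le M^{-N}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Each component of $\dot w$ has a limit in $[-\infty,+\infty]$, and a nonzero limit would make $w$ unbounded. If $R:=\|w\|>0$, then $\dot R/R$ has a limit $\beta$, which is also the limit of $\log R/\log t$. It is nonnegative since $R$ is bounded, and finite by polynomial boundedness. Now apply the first assertion to $w/R$.

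(ii) \& (iii): Apply polynomial boundedness to the reciprocal of the inverse function in (ii), and to the reciprocal of the threshold for $t$ in (iii).
\end{proof}

When the conclusion of (iii) is true of a property, we say that the property holds \emph{eventually}.

A \emph{$k$-sheet} is a set which, after a permutation of the coordinates, is the graph of a $C^1$ map $\phi\colon U\to\R^{d-k}$. Here $U\subseteq\R^k$ is open, possibly empty, and all partial derivatives of the components of $\phi$ lie in $[-1,1]$. In a family of sheets, the permutation is fixed.

\begin{lemma}\label{l:sheets}
A definable family of sets of dimension at most $k$ is the union of a definable family of sets of dimension less than $k$ and finitely many definable families of $k$-sheets.
\end{lemma}
\begin{proof}
Outside a set of dimension less than $k$, each member is a $k$-dimensional $C^1$ submanifold. At each remaining point, choose $k$ coordinates for which the Pl\"ucker coordinate of the tangent space has the largest modulus. By Cramer's rule, the tangent space is the graph, over these coordinates, of a matrix with entries in $[-1,1]$. This choice gives finitely many definable families. Take a $C^1$ cell decomposition of each, listing first the parameters and then the chosen coordinates. A $k$-dimensional fibre of a cell is open in the submanifold, so its projection to the chosen coordinates is open. It is therefore a graph, and hence a $k$-sheet.
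\end{proof}

The last preliminary result concerns polygonal paths.

\begin{lemma}\label{l:cut}
Let $M\ge2$, let $r$ be a positive $1$-Lipschitz function, and let $x_0,\dots,x_J\in\R^d$. Write $\lambda(a,b):=\sum_{a<i\le b}\|x_i-x_{i-1}\|$. Then there is a set of indices, called cuts, which contains $0$ and $J$ and has the following properties:
\begin{enumerate}
\item The sum of $r(x_i)$ over the cuts $i\notin\{0,J\}$ is at most $5\lambda(0,J)/M$.
\item If $a<i<b$ and $a,b$ are consecutive cuts, then $\lambda(a,b)\le2M^2r(x_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first choose primary cuts, starting from $0$. After a primary cut $a$, the next one is the first $b>a$ with $\lambda(a,b)\ge Mr(x_b)$, or $J$ if there is none. These cuts contribute at most $\lambda(0,J)/M$ to (i). For $a<i<b$ we have
\begin{align}\label{eq:cut}
\lambda(a,i)<Mr(x_i),\quad\text{and so}\quad r(x_a)\le(M+1)r(x_i).
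\end{align}
Let $R:=\lambda(a,b)$, and let $j_0$ be the least $j\ge0$ with $RM^{-j}\le Mr(x_a)$. Put $b_0:=b$. For $1\le j\le j_0$, add as a cut the last index $b_j\in[a,b]$ with $\lambda(a,b_j)\le RM^{-j}$. Then
\begin{align*}
r(x_{b_j})\le r(x_a)+RM^{-j}\le2RM^{-j},
\end{align*}
so the added cuts contribute at most $4R/M$. This proves (i).

If $b_{j+1}<i<b_j$, then \eqref{eq:cut} gives $r(x_i)>RM^{-j-2}\ge\lambda(b_{j+1},b_j)/M^2$. If $a<i<b_{j_0}$, then $\lambda(a,b_{j_0})\le Mr(x_a)\le2M^2r(x_i)$. This proves (ii).
\end{proof}

\section{An averaged {\L}ojasiewicz inequality}\label{sec:avg}

Fix a tame function $F$, an open ball $\B$ and a number $\bar F$. A \emph{path at level $t>0$} consists of a convex function $H\colon\R^d\to\R$, a number $P>0$, points $y_0,\dots,y_T\in\B$ with $T\ge1$, subgradients $p_n\in\partial H(y_n)$ with $\|p_n\|\le P$, and, for $1\le n\le T$, points and vectors such that
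\begin{align*}
w_n\in[y_{n-1},y_n],\qquad t\le F(w_n)-\bar F\le2t,\qquad \xi_n\in\bar\partial F(w_n).
\end{align*}
The function $H$ is not assumed to be definable. Let $A_n:=H(y_n)+\ip{p_n}{\cdot-y_n}$ and $D_n:=|A_n(w_n)-A_{n-1}(w_n)|$. When $w_n$ is an endpoint, $D_n$ is a Bregman distance between $y_{n-1}$ and $y_n$. Set
\begin{align*}
\Gamma:=\sum_{n=1}^T\|y_n-y_{n-1}\|,\qquad E:=\sum_{n=1}^T\|p_{n-1}-p_n-\xi_n\|,\qquad D:=\sum_{n=1}^TD_n.
\end{align*}
Our aim is to find constants $C$ and $\varepsilon>0$, independent of the path, such that for small $t$
\begin{align}\label{eq:avg}
tT\le Ct^\varepsilon(P+P\Gamma+E)+C(D+PTt^2).
\end{align}

The idea is as follows. If the path depended definably on $t$, we could differentiate it and add up the identities \eqref{eq:chain}. Since $T$ is unbounded, we cannot do this directly. Instead we merge consecutive steps in a bounded number of rounds, using Carath\'eodory's theorem to keep each round definable. The endpoints of the merged steps lie near sets of smaller and smaller dimension.

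Translating and rescaling affect only $C$. We may therefore assume that $F$ is definable, that $\bar F=0$, and that $\B$ has diameter $1$. We adopt the convention $\dist(x,\varnothing)=1$. We also divide $H$, $p_n$, $A_n$, $D_n$, $D$ and $E$ by $P$ and keep the same symbols. Thus $\|p_n\|\le1$ and $E=\sum_n\|p_{n-1}-p_n-\xi_n/P\|$. For a parameter $M\ge2$, let
\begin{align*}
\sigma:=tT/P,\qquad \Lambda:=1+\Gamma+E+\sigma+M(D+Tt^2).
\end{align*}
All families below are definable, are indexed by $(M,t)$ with $0<t<1$, and are independent of the path. Along an arc, $M$ is fixed. The letter $C$ denotes constants independent of $M$, $t$ and the path.

Convexity of $H$ enters only through the next lemma.

\begin{lemma}[Centres]\label{l:centre}
There are points $a(m,n)\in[y_m,y_n]$, for $0\le m<n\le T$, such that for all $n_0<\dots<n_J$,
\begin{align}\label{eq:moment}
\sum_{i=1}^J\ip{p_{n_{i-1}}-p_{n_i}}{a(n_{i-1},n_i)-a(n_0,n_J)}=0.
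\end{align}
Moreover, $D_n=|\ip{p_{n-1}-p_n}{w_n-a(n-1,n)}|$.
\end{lemma}
\begin{proof}
The affine function $A_m-A_n$ is nonnegative at $y_m$ and nonpositive at $y_n$. Let $a(m,n)$ be a zero of it on the segment, so that $A_m-A_n=\ip{p_m-p_n}{\cdot-a(m,n)}$. This gives the formula for $D_n$. For \eqref{eq:moment}, evaluate $\sum_i(A_{n_{i-1}}-A_{n_i})=A_{n_0}-A_{n_J}$ at $a(n_0,n_J)$.
\end{proof}

A \emph{record} is a tuple $(a,v,s,s')\in\overline\B\times\R^d\times\R\times\R$, and $a$ is its \emph{anchor}. A family of records is \emph{valid} if, along every arc whose value at $t$ lies in the member indexed by $(M,t)$,
\begin{align*}
s\le\ip{v}{\dot a}\le s'\quad\text{for all small }t.
\end{align*}
An \emph{atom at} $(a,R)\in\overline\B\times[t^2,5M^2]$ is a vector $(v,c,s,s',m)\in\R^{d+4}$ with \emph{weight} $m\ge0$. A family of pairs $(a,R)$ together with atoms at them is \emph{valid} if, along every arc in it,
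\begin{align*}
s-o(m)\le\ip{v}{\dot a}+c\,\dot R/R\le s'+o(m).
\end{align*}
Finite unions of valid families are valid. Given a record $(x,v,s,s')$ with $\|x-a\|\le2R$, its \emph{point atom} at $(a,R)$ is
\begin{align*}
\big(v,\ \ip{v}{x-a},\ s,\ s',\ R\|v\|\big).
\end{align*}

\begin{lemma}[Merging]\label{l:merge}
The following hold:
\begin{enumerate}
\item The point atoms of a valid family of records form a valid family.
\item Fix a valid family of atoms and an integer $N$. There is a valid family of records that contains $(a,v,s-e,s'+e)$ whenever $(v,c,s,s',m)$ is a finite sum of atoms of the family at one pair $(a,R)$ and $e\ge3|c|+M^{-N}m$.
\item Fix a valid family $\cP$ of records. There is a valid family that contains $(a,v,s-8R,s'+8R)$ whenever $(x,v,s,s')\in\cP$, $\|v\|\le2$, $a\in\overline\B$ and $R=\|x-a\|+t^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By definable choice, an arc of point atoms comes from an arc of records. Write $x=a+R\zeta$. Then
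\begin{align}\label{eq:shape}
\dot x=\dot a+(\dot R/R)(x-a)+R\dot\zeta,
\end{align}
and $\dot\zeta\to0$ by Lemma~\ref{l:arc}(i).

(ii): By Carath\'eodory's theorem, a finite sum of atoms at $(a,R)$ is a nonnegative combination of $d+4$ atoms at $(a,R)$. Consider all records obtained as in the statement from such combinations. They form a definable family. Along an arc in it, we can choose $R$, the $d+4$ atoms and the coefficients definably. Weights are nonnegative, so the errors add up to $o(m)$. Finally, $\dot R/R$ has a limit in $[0,2]$ by Lemma~\ref{l:arc}(i).

(iii): Apply (ii) with $N=0$ to a single point atom. Here $|c|\le2R$ and $m\le2R$.
\end{proof}

Now let $\Sigma\subseteq\overline\B$ be a family of $k$-sheets, given by $\phi\colon U\to\R^{d-k}$. Write $\Phi(u):=(u,\phi(u))$. At $\Phi(u)$, a vector $v=(v^1,v^2)\in\R^k\times\R^{d-k}$ splits as
\begin{align*}
v=(v^\parallel,0)+\nu(u,v^2),\qquad v^\parallel:=v^1+\phi'(u)^\top v^2,\qquad \nu(u,\omega):=(-\phi'(u)^\top\omega,\omega).
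\end{align*}
Here $\phi'$ and $\phi''$ denote derivatives in $u$. Where $\phi$ is jointly differentiable in $(t,u)$, put $\psi:=t\,\partial\phi/\partial t$. Along an arc $x=\Phi(u)$ of such points,
\begin{align}\label{eq:normal}
\ip{\nu(u,\omega)}{\dot x}=\ip{\omega}{\psi(u)},\qquad \ip{v}{\dot x}=\ip{v^\parallel}{\dot u}+\ip{v^2}{\psi(u)}.
\end{align}
The first estimate in the next lemma is a classical one, going back to Gromov; see \cite{KP97}. The second says that validity controls tangential components.

\begin{lemma}[Regular part of a sheet]\label{l:reg}
Let $\cQ$ be a valid family of records with $\|v\|\le2$ and $s'-s\ge t^2$. There exist an integer $N\ge1$ and a family of open sets $U'\subseteq U$ with $\dim(U\setminus U')<k$ such that the following holds eventually. For $u\in U'$, the map $\phi$ is jointly $C^1$ near $(t,u)$, and $\Delta(u):=\dist(u,\R^k\setminus U')$ satisfies
\begin{align}\label{eq:reg}
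\Delta(u)\|\phi''(u)\|\le C,\qquad \Delta(u)\|v^\parallel\|\le M^N(|s|+|s'|)\quad\text{for all }(\Phi(u),v,s,s')\in\cQ.
\end{align}
\end{lemma}
\begin{proof}
Adjoin to $\cQ$ the records $(a,0,0,1)$. For each $u\in U$, the supremum of $\|v^\parallel\|/(|s|+|s'|)$ over the records anchored at $\Phi(u)$ is at most $C/t^2$. Choose definably a record attaining at least half of the supremum, and let $G(u):=v^\parallel/(|s|+|s'|)$ for this record.

Take a cell decomposition in the variables $(M,t,u)$, compatible with $U$, such that $\phi$ and $G$ are $C^3$ on the cells. Refine it so that, on each cell with open $u$-fibres, the components of $G$ and $\phi$ and their $u$-derivatives up to order three have constant sign. Let $U'$ be the union of the open fibres contained in $U$. For fixed $M$ and small $t$, the corresponding slices are open in $(t,u)$, which gives the joint smoothness. If $k=0$, there is nothing more to prove.

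Consider the open segment with centre $u\in U'$, half-length $\Delta(u)$ and direction the $j$th coordinate vector $\mathbf e_j$. It lies in one cell. If a function and its $j$th partial derivative have constant signs there, its modulus is monotone on the segment. On one half of the segment, that modulus is thus at least its value at $u$. Applying this to $\partial_j\partial_i\phi_l$ and using $|\partial_i\phi_l|\le1$ gives $\Delta(u)|\partial_j\partial_i\phi_l(u)|\le2$. This is the first estimate.

For the second, we claim that $\sup_{u\in U'}\Delta(u)\|G(u)\|$ is bounded as $t\downarrow0$, for each fixed $M$. Suppose not. By Lemma~\ref{l:arc}(ii), there are an arc $u$, an index $j$ and $\beta>0$ with $\Delta(u)|G_j(u)|\ge t^{-\beta}$. By the preceding paragraph, for one choice of sign, the points $u_b:=u\pm b\Delta(u)\mathbf e_j$ satisfy
\begin{align*}
\Delta(u)|G_j(u_b)|\ge t^{-\beta}\quad\text{for all }b\in(0,1)\text{ and all small }t.
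\end{align*}
Let $b$ be any arc in $(0,1)$, and apply validity to the chosen records at $x=\Phi(u_b)$. We get $|\ip{v}{\dot x}|/(|s|+|s'|)\le1$. By \eqref{eq:normal}, the quotient $\ip{v}{\dot x}/(|s|+|s'|)$ equals $\pm\Delta(u)G_j(u_b)\dot b$ plus a definable function of $(t,b)$. Hence there is a definable function $q$, independent of the arc $b$, such that
\begin{align}\label{eq:ode}
|\dot b-q(t,b)|\le t^\beta\quad\text{for all small }t.
\end{align}
Constant arcs show that $|q(t,b)|\le t^\beta$ for each fixed $b$ and small $t$. By Lemma~\ref{l:arc}(iii), with $1/b$ as the parameter, this holds whenever $b\le1/N'$ and $t\le b^{N'}$, for some $N'$. Now take $b=t^{1/n}$ with an integer $n>\max\{N',1/\beta\}$. Then \eqref{eq:ode} gives $t^{1/n}/n\le2t^\beta$ for small $t$, which is false. This proves the claim.

The upper limit of the supremum as $t\downarrow0$ is therefore a finite definable function of $M$, so it is polynomially bounded. Lemma~\ref{l:arc}(iii) completes the proof.
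\end{proof}

Let $u\in U'$. A record $(\Phi(u),v,s,s')\in\cQ$ has the \emph{tangential record}
\begin{align*}
\big(\Phi(u),\ (v^\parallel,0),\ s-\ip{v^2}{\psi(u)},\ s'-\ip{v^2}{\psi(u)}\big).
\end{align*}
For $\omega\in\R^{d-k}$, we also have the \emph{normal record}
\begin{align*}
\big(\Phi(u),\ \nu(u,\omega),\ \ip{\omega}{\psi(u)},\ \ip{\omega}{\psi(u)}\big).
\end{align*}
Both families are valid by \eqref{eq:normal}. Let $\mathsf N(u,\omega)$ be the point atom of the normal record at $(a,R)$, with its weight omitted. It is linear in $\omega$. A \emph{dipole} at $(a,R)$ is an atom
\begin{align*}
\big(\mathsf N(\tilde u,\omega)-\mathsf N(u,\omega),\ \|\tilde u-u\|\big),
\end{align*}
where $\|\omega\|\le1$, the points $\Phi(u)$ and $\Phi(\tilde u)$ are within $2R$ of $a$, the segment $[u,\tilde u]$ lies in $U'$, and $\|\phi''\|\le M^3/R$ on that segment. Its weight can be much smaller than that of the two point atoms.

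\begin{lemma}\label{l:dipole}
The dipoles form a valid family.
\end{lemma}
\begin{proof}
Along an arc, write $\Phi(u)=a+R\zeta$ and $\Phi(\tilde u)=a+R(\zeta+\chi)$. Let $\nu:=\nu(u,\omega)$, $\tilde\nu:=\nu(\tilde u,\omega)$ and $m:=\|\tilde u-u\|$. By \eqref{eq:shape} and \eqref{eq:normal}, we must show that
\begin{align*}
R\ip{\tilde\nu-\nu}{\dot\zeta}+R\ip{\tilde\nu}{\dot\chi}=o(m).
\end{align*}
The first term is $o(m)$ because $R\|\tilde\nu-\nu\|\le M^3m$ and $\dot\zeta\to0$. Next, $m\le R\|\chi\|\le Cm$, and $\dot\chi=\beta\chi+o(\|\chi\|)$ by Lemma~\ref{l:arc}(i). The second term is therefore $\beta\ip{\tilde\nu}{R\chi}+o(m)$. Taylor's formula gives
\begin{align*}
|\ip{\tilde\nu}{R\chi}|=|\ip{\omega}{\phi(\tilde u)-\phi(u)-\phi'(\tilde u)(\tilde u-u)}|\le M^3m^2/R\le M^3m\|\chi\|.
\end{align*}
Since either $\beta=0$ or $\chi\to0$, the second term is $o(m)$ as well.
\end{proof}

We can now formulate the induction. Call a family $X$ of subsets of $\overline\B$ a \emph{carrier} if there are a valid family $\cP$ of records and a constant $C$ with the following property. Eventually, every path at level $t$ admits a subdivision $0=n_0<\dots<n_J=T$ and numbers $s_i\le s_i'$ such that
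\begin{align*}
(a_i,v_i,s_i,s_i')\in\cP,\quad\text{where } a_i:=a(n_{i-1},n_i)\text{ and } v_i:=p_{n_{i-1}}-p_{n_i},
\end{align*}
and
\begin{align}\label{eq:carrier}
\sum_{0<i<J}\dist(y_{n_i},X)\le\frac{C\Lambda}{M},\qquad \sum_{i=1}^Js_i\ge\frac\sigma2-\frac{C\Lambda}{M},\qquad \sum_{i=1}^J(|s_i|+|s_i'|)\le C\Lambda.
\end{align}

\begin{proposition}[Removing a sheet]\label{p:remove}
Suppose that $X\cup\Sigma$ is a carrier, where $\Sigma$ is a family of $k$-sheets. Then there is a family $Y$ of sets of dimension less than $k$ such that $X\cup Y$ is a carrier.
\end{proposition}
\begin{proof}
Let $\cP$ be the valid family associated with $X\cup\Sigma$. Let $\cQ$ be the family obtained from it by Lemma~\ref{l:merge}(iii), restricted to records with $\|v\|\le2$ and $s'-s\ge t^2$. Take $U'$ and $N$ from Lemma~\ref{l:reg}, and set $Y:=\overline\Sigma\setminus\Phi(U')$. Then $\dim Y<k$. Following a segment from $u\in U'$ to a nearest point outside $U'$ shows that
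\begin{align}\label{eq:Y}
\dist(\Phi(u),Y)\le C\Delta(u).
\end{align}
For $k=0$, both distances equal $1$ by our convention.

Fix a path and its subdivision for the carrier $X\cup\Sigma$. Write
\begin{align*}
x_i:=y_{n_i},\qquad \lambda_i:=\|x_i-x_{i-1}\|,\qquad \delta_i:=\dist(x_i,X\cup\Sigma).
\end{align*}
Then $\sum_i\lambda_i\le\Gamma$ and $\sum_{0<i<J}\delta_i\le C\Lambda/M$. We call the passage from $x_{i-1}$ to $x_i$ \emph{move} $i$.

\smallskip
\emph{Step 1: The new subdivision.} Apply Lemma~\ref{l:cut} with $r:=\dist(\cdot,X\cup Y)+t^2$. The cuts define a coarser subdivision, which satisfies the first inequality in \eqref{eq:carrier} for $X\cup Y$. We call the part between two consecutive cuts a \emph{window}. It remains to give a record for each window. A window with only one move keeps its old record.

Fix any other window. Let $a$ be its centre from Lemma~\ref{l:centre}, let $R$ be the sum of its $\lambda_i$ plus $t^2$, and put $\rho:=R/(3M^2)$. Lemma~\ref{l:cut}(ii) gives $r(x_i)\ge\rho$ at all interior nodes of the window. Since $r\le2$, it also gives $R\le5M^2$. Every $a_i$ in the window is within $R$ of $a$, as both points lie in the convex hull of its nodes.

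Call move $i$ \emph{regular} if both of its endpoints are interior to the window and
\begin{align*}
\mu_i:=\lambda_i+\delta_{i-1}+\delta_i+t^2\le\rho/M.
\end{align*}
Every irregular move, other than the first and last move of the window, satisfies $R<3M^3\mu_i$. Summing over the windows, we get
\begin{align}\label{eq:irr}
\sum_{\text{windows}}R\cdot\#\{\text{irregular moves in the window}\}\le CM^3\Lambda.
\end{align}

\emph{Step 2: Placing regular moves on the sheet.} Let move $i$ be regular, and let $M\ge4$. Each of its endpoints is at distance at least $\rho/2$ from $X\cup Y$, and at most $\rho/M$ from $X\cup\Sigma$. A nearest point to it in the closure of $X\cup\Sigma$ therefore has the form $\Phi(\bar u)$ with $\bar u\in U'$. By \eqref{eq:Y}, $\Delta(\bar u)\ge\rho/C$. For large $M$, it follows from \eqref{eq:reg} that
\begin{align}\label{eq:flat}
\Delta\ge\rho/C\quad\text{and}\quad\|\phi''\|\le C/\rho\le M^3/R\quad\text{on the closed ball with centre $\bar u$ and radius $\rho/M$}.
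\end{align}
This ball contains the projection to $\R^k$ of every regular move that has the given endpoint.

Let $u_i\in\R^k$ be the projection of $a_i$, and put $\epsilon_i:=\|a_i-\Phi(u_i)\|+t^2$. The map $(x^1,x^2)\mapsto x^2-\phi(x^1)$ has norm at most $C\delta_{i-1}$ at $x_{i-1}$ and at most $C\delta_i$ at $x_i$. Since $a_i\in[x_{i-1},x_i]$, linear interpolation and \eqref{eq:flat} yield
\begin{align*}
\epsilon_i\le C(\delta_{i-1}+\delta_i+\lambda_i^2/\rho)+t^2\le C(\delta_{i-1}+\delta_i+\lambda_i/M)+t^2.
\end{align*}
In particular, $\|\Phi(u_i)-a\|\le2R$ for large $M$. Setting $\epsilon_i:=0$ for all other moves, we obtain
\begin{align}\label{eq:eps}
\sum_{i=1}^J\epsilon_i\le C\Lambda/M.
\end{align}
For regular $i$, the record $(\Phi(u_i),v_i,s_i-8\epsilon_i,s_i'+8\epsilon_i)$ belongs to $\cQ$. By \eqref{eq:reg} and \eqref{eq:flat},
\begin{align}\label{eq:tan}
R\|v_i^\parallel\|\le CM^{N+2}(|s_i|+|s_i'|+\epsilon_i).
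\end{align}

\emph{Step 3: Merging the window.} We collect atoms at $(a,R)$. For an irregular move, take the point atom of its record in $\cP$. For a regular move, take the point atom of the tangential record of its record in $\cQ$.

It remains to represent the normal parts $\mathsf N(u_i,v_i^2)$ of the regular moves. Let $\omega_i\in\R^{d-k}$ be the second block of $p_{n_i}$, so that $\|\omega_i\|\le1$ and $v_i^2=\omega_{i-1}-\omega_i$. On a maximal run $j,\dots,l$ of regular moves, summation by parts gives
\begin{align*}
\sum_{i=j}^l\mathsf N(u_i,v_i^2)=\mathsf N(u_j,\omega_{j-1})+\mathsf N(u_l,-\omega_l)+\sum_{i=j}^{l-1}\big(\mathsf N(u_{i+1},\omega_i)-\mathsf N(u_i,\omega_i)\big).
\end{align*}
For the first two terms on the right, take normal point atoms. Their weights are at most $CR$, and each run is preceded by an irregular move. By \eqref{eq:flat}, the other terms give dipoles, of weights at most $\lambda_i+\lambda_{i+1}$.

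By Lemmas~\ref{l:merge}(i) and \ref{l:dipole}, all these atoms belong to one valid family, which is independent of the path. Let $(v,c,s,s',m)$ be their sum. With sums taken over the moves in the window,
\begin{align*}
v=\sum v_i,\qquad s=\sum(s_i-8\epsilon_i),\qquad s'=\sum(s_i'+8\epsilon_i).
\end{align*}
Moreover, $c$ differs from $\sum\ip{v_i}{a_i-a}$ by at most $2\sum\epsilon_i$. The latter sum of inner products vanishes by \eqref{eq:moment}, so $|c|\le2\sum\epsilon_i$. By \eqref{eq:carrier}, \eqref{eq:irr}, \eqref{eq:eps} and \eqref{eq:tan}, the weights $m$ of all windows add up to at most $CM^{N+3}\Lambda$.

Assign to the window the record $(a,v,s-e,s'+e)$, where $e:=6\sum\epsilon_i+M^{-N-4}m$. By Lemma~\ref{l:merge}(ii), these records lie in a valid family independent of the path. The numbers $e$ add up to at most $C\Lambda/M$. Together with \eqref{eq:eps}, this shows that the last two inequalities in \eqref{eq:carrier} persist with a larger constant.
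\end{proof}

\begin{theorem}[Averaged {\L}ojasiewicz inequality]\label{t:avg}
Let $F$ be tame, let $\B$ be an open ball, and let $\bar F\in\R$. There exist $\varepsilon\in(0,1)$, $C>0$ and $t_0>0$, depending only on $F$, $\B$ and $\bar F$, such that \eqref{eq:avg} holds for every path at every level $t\in(0,t_0)$.
\end{theorem}
\begin{proof}
We keep the normalization above and first show that $\B$ is a carrier. Consider the records
\begin{align*}
\Big(w,\ v,\ \frac{\tau t}{2}-\frac{\|v-\tau\xi\|}{M},\ 3\tau t+\frac{\|v-\tau\xi\|}{M}\Big),
\end{align*}
where $w\in\B$, $t\le F(w)\le2t$, $\xi\in\bar\partial F(w)$, $\tau>0$ and $v\in\R^d$. They form a definable family. Along an arc, \eqref{eq:chain} and Lemma~\ref{l:arc}(i) give $\ip{\xi}{\dot w}=(1+o(1))F(w)$ and $\dot w\to0$. So the family is valid.

For each $n$, take the record with $w=w_n$, $\xi=\xi_n$, $\tau=1/P$ and $v=p_{n-1}-p_n$. Form its point atom at $(a(n-1,n),R)$, where $R=\|y_n-y_{n-1}\|+t^2$. By Lemma~\ref{l:centre}, this atom has $|c|=D_n$, and its weight is at most $2R$. Lemma~\ref{l:merge}(ii), with $e=3D_n+2R/M$, gives records anchored at the centres. They satisfy \eqref{eq:carrier} for $X=\B$ and $n_i=i$.

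By Lemma~\ref{l:sheets} and finitely many applications of Proposition~\ref{p:remove}, a carrier of dimension at most $k$ yields one of dimension less than $k$. Descending from $k=d$ to $k=0$, we find that the empty family is a carrier. For this carrier, the first inequality in \eqref{eq:carrier} reads $J-1\le C\Lambda/M$.

In any valid family, all records with $\|v\|\le2$ eventually satisfy $s\le1/M$. Otherwise, by Lemma~\ref{l:arc}(iii) and definable choice, there would be an $M$ and an arc with $1/M<s\le\ip{v}{\dot a}\to0$. Consequently,
\begin{align*}
\frac\sigma2-\frac{C\Lambda}{M}\le\sum_{i=1}^Js_i\le\frac JM,
\end{align*}
and so $\sigma\le C\Lambda/M$ eventually, say for $M\ge N$ and $t\le M^{-N}$, where $N\ge2$. Take $M=t^{-1/N}$. For small $t$, the term $\sigma$ in $\Lambda$ can be absorbed on the left, which leaves
\begin{align*}
\sigma\le Ct^{1/N}(1+\Gamma+E)+C(D+Tt^2).
\end{align*}
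Multiplying by $P$ gives \eqref{eq:avg} with $\varepsilon=1/N$.
\end{proof}

\begin{remark}[Role of the convex function]
Taking $H=0$ and $T=1$ and letting $P\downarrow0$, we recover the {\L}ojasiewicz inequality $t^{1-\varepsilon}\le C\|\xi_1\|$. Boundedness of $(p_n)$ alone would not suffice for \eqref{eq:avg}. For $F=\frac12|\cdot|^2$ on $\mathbb C$, take $y_n=w_n=\xi_n=re^{\mathrm inr}$ and $p_n=-\sum_{j=1}^ny_j$. Choose affine functions $A_n$ with slopes $p_n$ so that $D=0$. Then $E=0$, and $p_n$ is bounded uniformly for small $r$. Yet $tT\ge\Gamma/2$ for $t=r^2/2$.
\end{remark}

\section{Doubly relaxed forward-Douglas--Rachford splitting}\label{sec:algo}

We now turn to the algorithm of \cite{DPT24} for problem \eqref{eq:prob}. As usual, $\prox_{\gamma f}(z)$ is the set of minimizers of $f+\frac1{2\gamma}\|\cdot-z\|^2$.

\begin{algorithm}[DRFDR]\label{algo}
Choose $y_0,z_0\in\R^d$, $\gamma>0$, $\theta\in(0,1]$ and $\eta>0$. For $n\ge0$, select $y_n^*\in\partial\uh(y_n)$ and let
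\begin{align*}
x_{n+1}&\in\prox_{\gamma f}(z_n),\\
y_{n+1}&\in\prox_{\theta\gamma g}\big((\theta+1)x_{n+1}-\theta z_n-\theta\gamma\nabla\bar h(x_{n+1})+\theta\gamma y_n^*\big),\\
z_{n+1}&=z_n+\eta(y_{n+1}-x_{n+1}).
\end{align*}
\end{algorithm}

\begin{assumption}[Standing assumptions]\label{a:stand}
The function $f-\frac\alpha2\|\cdot\|^2$ is convex, $\nabla f$ is $\kappa$-Lipschitz, $\nabla\bar h$ is $\ell$-Lipschitz, $g$ is proper and lower semicontinuous, and $\uh$ is finite and convex. The objective $F$ is coercive. The parameters satisfy $\theta\gamma(\kappa+\ell)<1$ and
\begin{align*}
\varphi(\gamma):=2\theta\kappa(\kappa+\ell)\gamma^2-\big((\eta\theta+2-2\theta)\alpha-(\eta+2|\eta-1|)\theta\ell\big)\gamma+\eta-2<0.
\end{align*}
\end{assumption}

These conditions include the parameter ranges of \cite[Theorem~3.8]{DPT24}. Put $\tau:=\theta\gamma$, $q:=f+\bar h$ and $A_n:=\uh(y_n)+\ip{y_n^*}{\cdot-y_n}$. For $n\ge1$, the $x$-update gives $z_{n-1}=x_n+\gamma\nabla f(x_n)$. Hence $y_n$ minimizes
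\begin{align*}
Q_n(y):=g(y)+q(x_n)+\ip{\nabla q(x_n)}{y-x_n}+\frac1{2\tau}\|y-x_n\|^2-A_{n-1}(y).
\end{align*}
The optimality condition is
\begin{align}\label{eq:u}
u_n:=y_{n-1}^*+\nabla q(y_n)-\nabla q(x_n)-\frac1\tau(y_n-x_n)\in\partial(q+g)(y_n)=\partial(F+\uh)(y_n).
\end{align}
We call the subgradient $y_n^*\in\partial\uh(y_n)$ \emph{consistent} if
\begin{align*}
u_n-y_n^*\in\bar\partial F(y_n).
\end{align*}
This is the analogue of the subgradient update in proximal methods with nonsmooth Bregman kernels \cite{Kiw97,BBES21}.

\begin{lemma}[Consistent subgradients]\label{l:cons}
For every $n\ge1$, the following hold:
\begin{enumerate}
\item There is $y_n^*\in\partial\uh(y_n)$ with $u_n-y_n^*\in\partial F(y_n)$.
\item If $\uh$ is differentiable at $y_n$, or $g$ is strictly differentiable at $y_n$, then every element of $\partial\uh(y_n)$ is consistent.
\end{enumerate}
\end{lemma}
\begin{proof}
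Since $\uh$ is locally Lipschitz, the sum rule \cite[Exercise~10.10]{RW98} gives $\partial(F+\uh)\subseteq\partial F+\partial\uh$. This proves (i). It also proves the first case of (ii), in which $\partial\uh(y_n)$ is a singleton. In the second case, $u_n=\nabla(q+g)(y_n)$ and $\bar\partial F(y_n)=u_n-\partial\uh(y_n)$.
\end{proof}

Let $L_n:=Q_n(y_n)$ and $D_n:=\uh(y_n)-A_{n-1}(y_n)\ge0$. The next lemma is essentially \cite[Lemma~3.6]{DPT24}. We include the proof because we need the term $D_n$, which is discarded there.

\begin{lemma}[Sufficient decrease]\label{l:dec}
Under Assumption~\ref{a:stand}, the following hold for all $n\ge1$:
\begin{enumerate}
\item $\|y_n-x_n\|\le\frac{1+\gamma\kappa}{\eta}\|x_{n+1}-x_n\|$.
\item $0\le L_n-F(y_n)\le D_n+\frac1\tau\|y_n-x_n\|^2$.
\item $L_n-L_{n+1}\ge D_n-\frac{\varphi(\gamma)}{2\eta\tau}\|x_{n+1}-x_n\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
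Let $r:=y_n-x_n$, $s:=x_{n+1}-x_n$ and $v:=\nabla f(x_{n+1})-\nabla f(x_n)$. The $z$-update gives $\eta r=s+\gamma v$, and (i) follows. Part (ii) follows from the descent lemma for $q$ and $\kappa+\ell<1/\tau$.

For (iii), we use $L_{n+1}\le Q_{n+1}(y_n)$, the convexity of $f-\frac\alpha2\|\cdot\|^2$ and the descent lemma for $\bar h$. They give
\begin{align*}
L_n-L_{n+1}-D_n\ge\frac{\alpha-\ell}{2}\|s\|^2-\ip{v}{r}-\ell\|s\|\|r-s\|+\frac{2\ip{r}{s}-\|s\|^2}{2\tau}.
\end{align*}
Substitute $r=(s+\gamma v)/\eta$. The coefficient of $\ip{v}{s}$ becomes $(1-\theta)/(\eta\theta)\ge0$. The result then follows from $\ip{v}{s}\ge\alpha\|s\|^2$, $\|v\|\le\kappa\|s\|$ and $\eta\|r-s\|\le(|\eta-1|+\gamma\kappa)\|s\|$.
\end{proof}

The following principle replaces that of \cite{ABS13}. It requires the relative error condition only modulo increments of subgradients of an arbitrary convex function. Its notation is independent of Algorithm~\ref{algo}.

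\begin{proposition}[Abstract convergence]\label{p:abs}
Let $F$ be tame, and let $H\colon\R^d\to\R$ be convex. Let $(L_n)$ be nonincreasing with finite limit $\bar F$. Suppose that, for all large $n$, the point $y_n$ lies in an open ball $\B$, that $p_n\in\partial H(y_n)$, $w_n\in[y_{n-1},y_n]$ and $\xi_n\in\bar\partial F(w_n)$, and that
\begin{align}\label{eq:abs}
\|y_n-y_{n-1}\|^2+\|p_{n-1}-p_n-\xi_n\|^2+D_n+|L_n-F(w_n)|\le b(L_{n-1}-L_{n+1}).
\end{align}
Here $b>0$ is a constant and $D_n$ is defined as in Section~\ref{sec:avg}. With $\varepsilon$ from Theorem~\ref{t:avg},
\begin{align}\label{eq:rates}
L_n-\bar F=O\big(n^{-1/(1-\varepsilon)}\big),\qquad \sum_{j>n}\sqrt{L_{j-1}-L_{j+1}}=O\big(n^{-\varepsilon/(2-2\varepsilon)}\big).
\end{align}
In particular, $(y_n)$ has finite length. Moreover, $(\xi_n)$ is bounded, and $0$ lies in the convex hull of its cluster points.
\end{proposition}
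\begin{proof}
The sequence $(p_n)$ is bounded because $H$ is finite and convex. By \eqref{eq:abs}, $(\xi_n)$ is bounded and its Ces\`aro means tend to $0$. This gives the last assertion.

Let $\delta_n:=L_n-\bar F$. We may assume that all $\delta_n$ are positive. Put $c:=1/(4+4b)$. For large $m$, let $m^+$ be the first index with $\delta_{m^+}<(1-c)\delta_m$. Set $t:=2\delta_m/3$ and $T:=m^+-m-2$, and suppose that $T\ge1$. For $m<n\le m+T$, \eqref{eq:abs} gives
\begin{align*}
|F(w_n)-\bar F-\delta_m|\le(1+b)c\delta_m=\delta_m/4.
\end{align*}
So $y_m,\dots,y_{m+T}$ is a path at level $t$. By \eqref{eq:abs} and the Cauchy--Schwarz inequality, it satisfies $D\le3bt$ and $\Gamma,E\le\sqrt{3btT}$. From now on, $C$ may depend on the sequence. Theorem~\ref{t:avg} yields
\begin{align*}
tT\le Ct^\varepsilon\big(1+\sqrt{tT}\big)+C(t+Tt^2).
\end{align*}
For small $t$, this implies $tT\le Ct^\varepsilon$. Hence $m^+-m\le C\delta_m^{\varepsilon-1}$, and this bound also holds when $T\le0$.

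Fix a large $m_0$ and put $m_{j+1}:=m_j^+$. The numbers $\delta_{m_j}^{\varepsilon-1}$ grow at least geometrically. Thus, for $m_j\le n<m_{j+1}$,
\begin{align*}
n-m_0\le C\sum_{i\le j}\delta_{m_i}^{\varepsilon-1}\le C\delta_{m_j}^{\varepsilon-1}\le C\delta_n^{\varepsilon-1}.
\end{align*}
This is the first estimate in \eqref{eq:rates}. The second follows by summing
\begin{align*}
\sum_{n<j\le2n}\sqrt{L_{j-1}-L_{j+1}}\le\sqrt{2n\delta_n}=O\big(n^{-\varepsilon/(2-2\varepsilon)}\big)
\end{align*}
over dyadic blocks.
\end{proof}

\begin{theorem}[Full sequential convergence]\label{t:main}
Suppose that Assumption~\ref{a:stand} holds and that $F$ is tame. Let $(x_n,y_n,z_n)$ be generated by Algorithm~\ref{algo}, with $y_n^*$ consistent for all large $n$. Then the following hold:
\begin{enumerate}
\item The sequence $(x_n,y_n,z_n)$ has finite length and converges to $(\bar y,\bar y,\bar y+\gamma\nabla f(\bar y))$, where $0\in\partial(f+g+\bar h)(\bar y)-\partial\uh(\bar y)$.
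\item There is $\varepsilon\in(0,1)$, depending only on $F$ and $F(\bar y)$, such that
\begin{align*}
|F(y_n)-F(\bar y)|=O\big(n^{-1/(1-\varepsilon)}\big),
\end{align*}
and the distance from $(x_n,y_n,z_n)$ to its limit is $O(n^{-\varepsilon/(2-2\varepsilon)})$.
\item If $F$ is Lipschitz around $\bar y$, or if $y_n^*$ is as in Lemma~\ref{l:cons}(i) for all large $n$, then $0\in\bar\partial F(\bar y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:dec}, $(L_n)$ is nonincreasing and $F(y_n)\le L_n$. Since $F$ is coercive and lower semicontinuous, $L_n$ has a finite limit $\bar F$. Choose an open ball $\B$ containing $\{F\le\bar F+1\}$. It contains $y_n$ for all large $n$.

Take $H=\uh$, $p_n=y_n^*$, $w_n=y_n$ and $\xi_n=u_n-y_n^*$. By \eqref{eq:u}, we have $\|p_{n-1}-p_n-\xi_n\|\le\frac2\tau\|y_n-x_n\|$. Also,
\begin{align*}
\|y_n-y_{n-1}\|\le\|y_n-x_n\|+\|x_n-x_{n-1}\|+\|x_{n-1}-y_{n-1}\|.
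\end{align*}
Lemma~\ref{l:dec} now gives \eqref{eq:abs}, so \eqref{eq:rates} holds with $\varepsilon$ determined by $F$ and $\bar F$. The same lemma bounds $\|x_n-x_{n-1}\|$ and $\|z_n-z_{n-1}\|=\eta\|y_n-x_n\|$ by multiples of $\sqrt{L_{n-1}-L_{n+1}}$. This proves the finite length, the form of the limit and the rate for the iterates. Moreover, $|F(y_n)-\bar F|=O(n^{-1/(1-\varepsilon)})$ by \eqref{eq:abs}.

Since $(y_n^*)$ is bounded, $L_n\le Q_n(\bar y)\to F(\bar y)$. Together with lower semicontinuity, this gives $\bar F=F(\bar y)$ and proves (ii). It follows that $g(y_n)\to g(\bar y)$. Passing to a subsequential limit in \eqref{eq:u} completes (i).

In both cases of (iii), every cluster point of $(\xi_n)$ lies in $\bar\partial F(\bar y)$. In the first case, this is because the Clarke subdifferential has a closed graph near $\bar y$. In the second, it is because $\xi_n\in\partial F(y_n)$ and $F(y_n)\to F(\bar y)$. The last assertion of Proposition~\ref{p:abs} gives (iii).
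\end{proof}

\begin{corollary}[DC algorithm and mirror descent]\label{c:ex}
Let $F$ be tame.
\begin{enumerate}
\item In Example~\ref{ex:dca}, suppose that $p_{n-1}-p_n\in\bar\partial F(y_n)$ for all large $n$. This is automatic if, at each iterate, $g$ or $H$ is differentiable. If $(y_n)$ is bounded, then it has finite length.
\item In Example~\ref{ex:md}, every bounded sequence $(y_n)$ has finite length and converges to a zero of $\nabla F$.
\end{enumerate}
In both cases, \eqref{eq:rates} holds with $L_n=F(y_n)$.
\end{corollary}
\begin{proof}
(i): Take $w_n=y_n$ and $\xi_n=p_{n-1}-p_n$. Then
\begin{align*}
F(y_{n-1})-F(y_n)=\big(g(y_{n-1})-g(y_n)-\ip{p_{n-1}}{y_{n-1}-y_n}\big)+D_n.
\end{align*}
Both terms are nonnegative, and one is at least a fixed positive multiple of $\|y_n-y_{n-1}\|^2$. So \eqref{eq:abs} holds. The claim about differentiability follows as in Lemma~\ref{l:cons}, since a convex function is strictly differentiable wherever it is differentiable.

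(ii): Take $w_n=y_{n-1}$ and $\xi_n=\nabla F(y_{n-1})$. The number $s_n:=\ip{p_n-p_{n-1}}{y_n-y_{n-1}}$ dominates both $D_n$ and $\mu\|y_n-y_{n-1}\|^2$. The descent lemma gives $F(y_{n-1})-F(y_n)\ge(1-\frac\kappa{2\mu})s_n$. So \eqref{eq:abs} holds again, and Proposition~\ref{p:abs} applies.
\end{proof}

\begin{remark}[Comments on the assumptions]
When all terms of \eqref{eq:prob} are definable in one o-minimal structure, convergence for arbitrary subgradients already follows from \cite[Theorem~3.10]{DPT24}. That structure need not be polynomially bounded. For such decompositions of a tame objective, Theorem~\ref{t:main} adds the stationarity in (iii) and an exponent determined by $F$ and the limit value. At an iterate where both $g$ and $\uh$ have a kink, finding a consistent subgradient may require knowledge of $\partial F$. In the cases of Lemma~\ref{l:cons}(ii), the algorithm is unchanged.
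\end{remark}

\section{An analytical example}\label{sec:example}

We show that consistency cannot be dropped, even for a strongly convex quadratic objective. The construction places a spiral, of the kind used in smooth counterexamples such as \cite{AMA05}, inside the common kinks of $g$ and $\uh$.

\begin{theorem}[Failure without consistency]\label{t:example}
Let $\gamma>0$, $\theta\in(0,1]$, $\eta=1$ and $f=\bar h=0$. There are finite convex functions $g$ and $\uh$ on $\R^3$ with $F=g-\uh=\frac12\|\cdot\|^2$, and a sequence generated by Algorithm~\ref{algo}, such that the cluster points of $(y_n)$ form a circle.
\end{theorem}
\begin{proof}
Let $b:=2+1/\tau$, where $\tau=\theta\gamma$. For large $t$, define
\begin{align*}
y(t):=\big(r(t)\cos t,\ r(t)\sin t,\ 1/t\big),\qquad r(t):=\sqrt{1+2be^{-t}-t^{-2}}.
\end{align*}
Then $\|y'(t)\|\to1$ and $y''$ is bounded. Put $y_n:=y(\log n)$, so that $F(y_n)=\frac12+\frac bn$. The cluster points of $(y_n)$ form the horizontal unit circle. We claim that, for some $n_0$ and all $n,j\ge n_0$,
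\begin{align}\label{eq:interp}
b\Big(\frac1n-\frac1j-\ip{y_n-y_{n-1}}{y_j-y_n}\Big)\le\frac12\|y_j-y_n\|^2.
\end{align}
Let $j\ne n$ and $s:=\log(j/n)$. The estimates below are uniform as $n_0\to+\infty$.

\emph{Case 1:} $|s|\le1$. We have $\frac1n-\frac1j=\frac sn+O(s^2/n)$, and Taylor's formula gives
\begin{align*}
y_n-y_{n-1}=\tfrac1ny'(\log n)+O(n^{-2}),\qquad y_j-y_n=sy'(\log n)+O(s^2).
\end{align*}
The left side of \eqref{eq:interp} is therefore $o(|s|/n)+O(s^2/n)$. This is $o(s^2)$ because $|s|\ge1/(2n)$. On the other hand, $\|y_j-y_n\|\ge|s|/2$.

\emph{Case 2:} $|s|>1$. Let $t:=\log\min\{j,n\}$. The left side of \eqref{eq:interp} is $O(e^{-t})$, while the third coordinate gives $\|y_j-y_n\|\ge1/(t(t+1))$. This proves the claim.

Now set $v_n:=y_n-b(y_n-y_{n-1})$ and
\begin{align*}
\uh(y):=\max\Big\{\|y\|^2,\ \sup_{n>n_0}\big(\|y_n\|^2+\ip{v_n}{y-y_n}\big)\Big\},\qquad g:=\uh+\tfrac12\|\cdot\|^2.
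\end{align*}
Both functions are convex, and they are finite because $(y_n)$ and $(v_n)$ are bounded. Since
\begin{align*}
\ip{y_n}{y_j-y_n}=F(y_j)-F(y_n)-\tfrac12\|y_j-y_n\|^2,
\end{align*}
inequality \eqref{eq:interp} is equivalent to $\|y_n\|^2+\ip{v_n}{y_j-y_n}\le\|y_j\|^2$. Hence $\uh(y_j)=\|y_j\|^2$ for $j\ge n_0$. It follows that $y_n^*:=2y_n\in\partial\uh(y_n)$ for $n\ge n_0$, and that $v_n\in\partial\uh(y_n)$ for $n>n_0$. Therefore, for $n>n_0$,
\begin{align*}
y_{n-1}^*-\frac1\tau(y_n-y_{n-1})=y_n+v_n\in\partial g(y_n).
\end{align*}
This says that $y_n=\prox_{\tau g}(y_{n-1}+\tau y_{n-1}^*)$, which is Algorithm~\ref{algo} started at index $n_0$ with $x_{n+1}=z_n=y_n$.
\end{proof}

Assumption~\ref{a:stand} holds in this example, so the merit function of \cite[Theorem~3.10]{DPT24} is not a KL function here. The consistent subgradient at $y_n$ is $v_n$, not $2y_n$. For the same decomposition, Theorem~\ref{t:main} shows that every run with consistent subgradients converges to the minimizer $0$.

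\section{Conclusion}\label{sec:concl}

For a coercive tame objective and consistent subgradients, the DRFDR converges with finite length and at a polynomial rate, whatever decomposition of the form \eqref{eq:prob} is used. The subtracted convex term needs neither smoothness nor definability, and consistency cannot be omitted. The averaged {\L}ojasiewicz inequality behind this result also gives convergence of the DC algorithm and of mirror descent. Our proof does not give an explicit value of the exponent $\varepsilon$, and we do not know whether the convergence theorem extends to o-minimal structures that are not polynomially bounded.

\end{document}
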